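# A polylogarithmic threshold for leave-subject-out model averaging over a continuum of tuning parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies leave-subject-out model averaging of penalized weighted least squares estimators for longitudinal data with $N$ observations. Each of $M$ models has $L$ tuning parameters, which vanish or lie in $[N^{-a},N^a]$, and $q$ working covariance parameters, with $L,q,a$ fixed. The candidates may be arbitrarily many and may be chosen from the data. We assume independent subjects, a fourth moment condition, bounded error covariances and average signal, well-conditioned analytic working covariances, and small subject leverages. The averaging estimator is then asymptotically optimal when the smallest risk over all convex combinations grows faster than $M(\log N)^{2L+q}$. For $L\ge1$ and $2\le M\le N^{1/21}$, this threshold is sharp in the worst case: there are Gaussian designs in which that risk exceeds any prescribed multiple of the threshold and no estimator is asymptotically optimal.

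*JEL classification:* C51, C52

*Keywords:* Asymptotic optimality; Leave-subject-out cross-validation; Longitudinal data; Minimax lower bound; Model averaging

## 1. Introduction

A model averaging estimator is called asymptotically optimal if its squared error is asymptotically equivalent to that of the best convex combination of the candidates. This property was established for Mallows model averaging by Hansen (2007) and Wan et al. (2010), and for jackknife model averaging by Hansen and Racine (2012) and Zhang et al. (2013). For longitudinal data, Xu and Huang (2012) proved that the leave-subject-out cross-validation (LsoCV) of Rice and Silverman (1991) selects tuning parameters optimally. Gao et al. (2016) used LsoCV to choose weights, which gives the leave-subject-out model averaging (LsoMA) estimator. Yu et al. (2025) extended cross-validation averaging to general loss functions.

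Theorem 2.1 of Gao et al. (2016) concerns $S$ nonrandom candidates. Among other conditions, it requires
$$\frac{Nk^*S}{n\xi_n}\to0,\tag{1}$$
where $n$ is the number of subjects, $N$ the number of observations, $k^*$ the largest model dimension and $\xi_n$ the smallest risk over all weights. Each grid value of the tuning parameters counts towards $S$, so the grid has to be coarse. Their proof also treats the working covariances as nonrandom, although these are estimated in practice. They leave data-generated tuning parameters as an open problem.

Later work has reduced the cost of the number of candidates. For Mallows averaging of least squares estimators under fourth moments, $S^2/\xi_n\to0$ suffices (Zhang, 2021; see also Peng, 2025). The strongest general result we know is that of Peng (2026), which sharpens Bellec (2018). For affine candidates and i.i.d. sub-Gaussian errors of known variance, the minimax excess squared error has order $S$ when $S\le\sqrt N$, and order $\{N\log(eS/\sqrt N)\}^{1/2}$ for larger $S$ and bounded average signal. For a fine grid this guarantee is no better than $\sqrt N$.

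Smaller remainders are known under ordering. They are polylogarithmic for nested projections (Peng et al., 2025). They are free of the grid size for ordered smoothers, when the benchmark is the best single candidate (Bellec and Yang, 2020). Smoothers with several penalties or different working covariances are in general neither ordered nor commuting. Barnhard (2026) gives oracle inequalities over continuum classes of shrinkage rules, with Stein's unbiased risk estimate as the criterion.

The current paper determines the worst-case cost of averaging over a whole continuum of penalized smoothers. With $M$ models, a fixed number $L$ of tuning parameters in a polynomial range, and a fixed number $q$ of working covariance parameters, put
$$d_n=M(\log N)^{2L+q}.\tag{2}$$
Under the moment, boundedness, analyticity and leverage conditions of Section 2.3, LsoMA is asymptotically optimal when $\xi_n/d_n\to\infty$. This holds for every candidate set in the parameter range, however large and however it depends on the data. The within-subject covariances are unknown and unstructured. The case $L=q=0$ contains Theorem 2.1 of Gao et al. (2016). For $L\ge1$ and $2\le M\le N^{1/21}$, we also prove that no estimator can improve the threshold (2) in the worst case. In particular, each tuning parameter costs exactly two powers of $\log N$, and each covariance parameter costs one.

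The upper bound combines three known devices. Low-dimensional approximation of analytic operator families comes from numerical analysis (Maday et al., 2002; Cohen and DeVore, 2015). Lower bounds for random quadratic forms by smoothing follow Audibert and Catoni (2011) and Oliveira (2016), and we use a Fourier argument related to Rudelson and Vershynin (2015). The use of the curvature of the criterion is standard in convex aggregation; see Peng (2026).

Section 2 presents the estimator and its asymptotic optimality. Section 3 gives the lower bound. Section 4 concludes, and the Appendix contains the proofs.

## 2. Leave-subject-out model averaging for longitudinal data models

### 2.1. Model framework

Subject $i$ has $T_i$ observations, and
$$Y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $\varepsilon_i$ are independent with mean zero and covariance matrices $\Sigma_i$. Stack these vectors into $Y,\mu,\varepsilon\in\mathbb R^N$, where $N=\sum_iT_i$, and let $\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_n)$. We condition on the covariates and impose no model on $\mu$.

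For an $N\times N$ matrix $B$, write $B_{ii}$ for its $i$th diagonal block, $B_{\rm d}$ for its block diagonal part, and $B_{\cdot i}$ for the columns belonging to subject $i$. The largest singular value is $\bar\sigma(B)$ and the Frobenius norm is $\|B\|_F$.

Model $m\in\{1,\dots,M\}$ consists of a regressor matrix $X^{(m)}$, positive semi-definite penalty matrices $F_0^{(m)},\dots,F_L^{(m)}$, and positive definite block diagonal working covariance matrices $V^{(m)}(\theta)$, $\theta\in[0,1]^q$. Write $W^{(m)}=(V^{(m)})^{-1}$. A candidate is a triple $\gamma=(m,\lambda,\theta)$. Omitting the superscript $m$, its estimator of $\mu$ is $\widehat\mu(\gamma)=P(\gamma)Y$, where
$$P(\gamma)=XG(\gamma)^{-1}X'W(\theta),\qquad G(\gamma)=X'W(\theta)X+F_0+\sum_{l=1}^L\lambda_lF_l .$$

Fix integers $L,q\ge0$ and a constant $a>0$. Let
$$\mathcal G\subset\{1,\dots,M\}\times\big(\{0\}\cup[N^{-a},N^a]\big)^L\times[0,1]^q$$
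be a nonrandom, nonempty set on which $G(\gamma)$ is nonsingular. The number $M$ and the dimensions of the models may depend on $n$.

### 2.2. Model averaging criterion

Let $\mathcal H$ be the set of finitely supported probability weights $w=(w_\gamma)$ on $\mathcal G$. Define $\widehat\mu(w)=\sum_\gamma w_\gamma\widehat\mu(\gamma)$, and extend other functions of $\gamma$ to $\mathcal H$ in the same way. The squared error, the risk and the smallest risk are
$$L_n(w)=\|\widehat\mu(w)-\mu\|^2,\qquad R_n(w)=EL_n(w),\qquad \xi_n=\inf_{w\in\mathcal H}R_n(w).$$

Let $\widetilde\mu_i(\gamma)$ be the estimate of $\mu_i$ computed without subject $i$, with $\gamma$ held fixed. It equals the full-sample estimate obtained after replacing $Y_i$ by $\widetilde\mu_i$. Hence $\widetilde\mu_i=\widehat\mu_i+P_{ii}(\widetilde\mu_i-Y_i)$, which gives the shortcut formula of Xu and Huang (2012):
$$\widetilde\mu(\gamma)=\widetilde P(\gamma)Y,\qquad \widetilde P=(I-P_{\rm d})^{-1}(P-P_{\rm d}).\tag{3}$$
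Condition 4 below ensures that the leave-out estimates exist. The diagonal blocks of $\widetilde P$ are zero.

The candidates actually used form a nonempty compact set $\widehat{\mathcal G}\subset\mathcal G$, which **may depend on $Y$ in any way**. Examples are a grid of any size, the iterates of an optimization algorithm, and candidates with estimated $\theta$. Let $\widehat{\mathcal H}$ be the set of weights supported on $\widehat{\mathcal G}$. The LsoMA estimator is $\widehat\mu(\widehat w)$, where
$$\widehat w\in\arg\min_{w\in\widehat{\mathcal H}}\mathrm{LsoCV}(w),\qquad \mathrm{LsoCV}(w)=\|Y-\widetilde\mu(w)\|^2.$$
A minimizer exists because the convex hull of a compact subset of $\mathbb R^N$ is compact.

### 2.3. Asymptotic optimality

Define the symmetric matrix $H(\gamma)=W^{1/2}P(\gamma)W^{-1/2}$, which satisfies $0\le H(\gamma)\le I$. The subject leverage of a candidate is $h(\gamma)=\max_i\bar\sigma\{H_{ii}(\gamma)\}$, and $h(w)=\sum_\gamma w_\gamma h(\gamma)$. Limits are taken as $n\to\infty$, and the constants below do not depend on $n$.

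**Condition 1.** For some $\kappa\ge1$, $E(u'\varepsilon_i)^4\le\kappa(u'\Sigma_iu)^2$ for all $i$ and all $u\in\mathbb R^{T_i}$.

**Condition 2.** $\bar\sigma(\Sigma)\le C$ and $\|\mu\|^2\le CN$.

**Condition 3.** For all $m$ and $\theta\in[0,1]^q$, $\bar\sigma\{V^{(m)}(\theta)\}\le C$. Each $W^{(m)}$ extends holomorphically to a fixed complex neighborhood of $[0,1]^q$, on which $\bar\sigma(W^{(m)})\le C$.

**Condition 4.** For all $\gamma\in\mathcal G$, $h(\gamma)\le1/2$ and $\max_i\mathrm{tr}\,P_{ii}(\gamma)\le C$.

**Condition 5.** $\displaystyle\Delta_n\equiv\sup_{w\in\mathcal H}\frac{Nh(w)^2}{R_n(w)+d_n}\to0$.

**Condition 6.** $d_n/\xi_n\to0$.

Conditions 1 and 2 are Conditions 1, 3 and 5 of Gao et al. (2016), with the first read as applying to every unit vector. When $q=0$, Condition 3 is their bound on the condition number of $V$, because multiplying $W$ and the penalties by a common constant leaves $P$ unchanged. After rescaling the parameter to $[0,1]^q$, Condition 3 covers AR(1) correlations with $|\rho|\le\rho_0<1$, compound symmetry with $0\le\rho\le\rho_0<1$ and bounded $T_i$, and exponential variance functions of bounded covariates.

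Conditions 4 and 5 can be checked from ordinary least squares leverages. Suppose each $X^{(m)}$ has full column rank at most $k^*=o(n)$, and $\max_{m,i}\mathrm{tr}\{X_i(X'X)^{-1}X_i'\}=O(k^*/n)$. Penalization reduces $H$, and weighting changes these traces by a bounded factor under Condition 3. Condition 4 therefore holds over the whole parameter range for large $n$, and
$$\Delta_n=O\!\left(\frac{Nk^{*2}}{n^2(\xi_n+d_n)}\right).$$
If in addition the $T_i$ are bounded and $k^*=O(\sqrt n)$, Condition 5 follows from Condition 6.

For Condition 6, note that $\xi_n$ is at least the squared distance from $\mu$ to the span of all regressors. If $\Sigma\ge cI$ and the models share $k_0$ linearly independent unpenalized regressors, then also $\xi_n\ge ck_0$.

**Theorem 2.1.** *Under Conditions 1–5,*
$$L_n(\widehat w)\le\{1+O_p(\Delta_n^{1/2})\}\inf_{w\in\widehat{\mathcal H}}L_n(w)+O_p(d_n).\tag{4}$$
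*If Condition 6 also holds, then*
$$\frac{L_n(\widehat w)}{\inf_{w\in\widehat{\mathcal H}}L_n(w)}=1+O_p\!\left(\Delta_n^{1/2}+\frac{d_n}{\xi_n}\right)\xrightarrow{p}1.\tag{5}$$
*The bounds are uniform over the choice of $\widehat{\mathcal G}$.*

**Proof.** See Appendix.

It is clearly enough that $\widehat{\mathcal G}\subset\mathcal G$ with probability tending to one. Theorem 2.1 thus justifies averaging over the iterates of the Newton algorithm of Xu and Huang (2012), with parametrically estimated working covariances, provided the parameter values are confined to a set $\mathcal G$ satisfying the conditions. This answers the question of Gao et al. (2016) within that range.

**Corollary 2.1.** *Consider $S$ nonrandom candidates with arbitrary tuning parameters and full-rank regressor matrices of at most $k^*=o(n)$ columns. Assume Conditions 1 and 2, uniformly bounded condition numbers of the working covariances, and $\max_{s,i}\mathrm{tr}\,P^{(s)}_{ii}=O(k^*/n)$. Then LsoMA is asymptotically optimal if*
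$$\frac S{\xi_n}\to0\qquad\text{and}\qquad\frac{Nk^{*2}}{n^2\xi_n}\to0.\tag{6}$$

**Proof.** Take $L=q=0$ and $M=S$, and absorb each penalty into $F_0^{(s)}$. Then $d_n=S$, and $h(\gamma)\le\max_i\mathrm{tr}\,P_{ii}(\gamma)=O(k^*/n)$. Apply Theorem 2.1. ∎

Both limits in (6) follow from (1). Theorem 2.1 of Gao et al. (2016) is therefore a special case, and their Conditions 2(ii) and 4 are not needed. Requirement (1) also forces $\xi_n/k^*\to\infty$, so that squared bias dominates variance for every weight. Neither (6) nor Theorem 2.1 imposes this.

## 3. Sharpness of the threshold

The next result applies to all estimators of $\mu$, including those that know the error distribution and those that are not averages of the candidates.

**Theorem 3.1.** *Fix $L\ge1$, $q\ge0$, $a>0$ and a common subject size $T_i=T$. Let $M\ge2$, and let the integers $k_n$ satisfy $d_n\le k_n\le N^{1/20}$. Let $\varepsilon\sim N(0,I)$ and*
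$$\mathcal G=\{1,\dots,M\}\times[N^{-a},N^a]^L\times[0,1]^q.$$
*For all large $n$ there are $M$ models and a set $\mathcal U_n$ of mean vectors with the following properties.*

*(i) Conditions 1–5 hold uniformly over $\mu\in\mathcal U_n$, with $\Delta_n=O(k_n/n)$ and $k_n\le\xi_n\le Ck_n$.*

*(ii) For a constant $c>0$ depending only on $L,q,a$,*
$$\inf_{\check\mu}\sup_{\mu\in\mathcal U_n}\Pr{}_\mu\left\{\|\check\mu-\mu\|^2\ge\Big(1+\frac{c\,d_n}{\xi_n}\Big)\inf_{w\in\mathcal H}L_n(w)\right\}\to1,\tag{7}$$
*where the infimum is over all estimators $\check\mu$.*

**Proof.** See Appendix.

For $2\le M\le N^{1/21}$ and any constant $K\ge1$, we may take $k_n=\lceil Kd_n\rceil$. Then $\xi_n\ge Kd_n$, yet no estimator is asymptotically optimal over $\mathcal U_n$. Thus Condition 6 cannot be relaxed to $\xi_n\ge Kd_n$ for any fixed $K$. When $k_n/d_n\to\infty$, these designs satisfy $\Delta_n^{1/2}=o(d_n/\xi_n)$, so (5) and (7) match and LsoMA attains the best possible rate.

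The construction uses additive models in which each penalty acts on its own block of coefficients. The models come in pairs that differ in one parametric regressor and have nearly opposite biases. Averaging cancels the large part of the bias and leaves about $d_n$ directions in which the infeasible best weight can remove the noise. For $L\ge2$ the additive components share their basis columns. Since $P(\gamma)$ is continuous in $X$ uniformly on the compact set $\mathcal G$, a sufficiently small perturbation gives full column rank and changes only the constants.

## 4. Conclusion

Under Conditions 1–5, the price of leave-subject-out averaging over a continuum of tuning and working covariance parameters is $M(\log N)^{2L+q}$, whatever the size of the candidate set and however it is chosen. For $L\ge1$ and $2\le M\le N^{1/21}$, no estimator pays less in the worst case.

Particular designs may have a smaller threshold. Our lower bound does not cover $M=1$ or $L=0$, and we do not claim that Condition 5 is necessary. Growing $L$ or $q$, and the time series setting of Gao et al. (2016), are not treated here.

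## Appendix

Constants $c,C>0$ may change from line to line and do not depend on $n$. Probabilities are outer probabilities where necessary. Define the norm
$$\|B\|_*=\max\{\bar\sigma(B),\ \max_i\|B_{\cdot i}\|_F\}.$$
It satisfies $\|AB\|_*\le\bar\sigma(A)\|B\|_*$ and $\|B_{\rm d}\|_*\le\|B\|_*$.

**Lemma 1.** *Suppose Conditions 3 and 4 hold.*

*(a) $\|\widetilde\mu(\gamma)-\widehat\mu(\gamma)\|\le Ch(\gamma)\|Y\|$ for all $\gamma\in\mathcal G$.*

*(b) Let $B(\cdot)$ be either $P(\cdot)$ or $\widetilde P(\cdot)$. There are $d\le Cd_n$ nonrandom real matrices $B_j$ with $\|B_j\|_*\le C$, and real coefficients $c_j(\gamma)$, such that for all $\gamma\in\mathcal G$,*
$$\sum_{j=1}^d|c_j(\gamma)|\le C,\qquad \bar\sigma\Big\{B(\gamma)-\sum_{j=1}^dc_j(\gamma)B_j\Big\}\le CN^{-2}.$$
*For $B=\widetilde P$, all $B_j$ have zero diagonal blocks.*

**Proof.** By (3),
$$\widehat\mu-\widetilde\mu=W^{-1/2}(I-H_{\rm d})^{-1}H_{\rm d}(I-H)W^{1/2}Y.$$
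Since $\bar\sigma(H_{\rm d})=h\le1/2$, this gives (a).

For (b), let $r>0$ be a small constant. Partition $[N^{-a},N^a]$ into $O(\log N)$ intervals with endpoint ratio at most $1+r/2$, and treat $\{0\}$ as a further cell. Partition $[0,1]$ into $O(1)$ intervals of length at most $r/2$. This divides $\mathcal G$ into $O\{M(\log N)^L\}$ nonempty cells, on each of which $m$ is constant.

Pick a point $\gamma_0=(m,\lambda^0,\theta^0)\in\mathcal G$ in a cell. Every point of that cell can be written as
$$\lambda_l=\lambda_l^0(1+rz_l),\qquad\theta_t=\theta_t^0+rz_{L+t},\qquad z\in[-1/2,1/2]^{L+q}.$$
Now allow $z$ to range over the closed complex unit polydisc. Put $W_0=W(\theta^0)$, $G_0=G(\gamma_0)$, and
$$U=W_0^{1/2}XG_0^{-1/2},\qquad \Omega(z)=W_0^{-1/2}W(\theta)W_0^{-1/2}.$$
Then $UU'=H(\gamma_0)$, so $\bar\sigma(U)\le1$. The rows $U_i$ belonging to subject $i$ satisfy $\bar\sigma(U_i)^2\le1/2$ and $\|U_i\|_F^2=\mathrm{tr}\,P_{ii}(\gamma_0)\le C$. Moreover, $G=G_0^{1/2}(I+D)G_0^{1/2}$, where
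$$D(z)=U'(\Omega-I)U+r\sum_{l=1}^Lz_lG_0^{-1/2}\lambda_l^0F_lG_0^{-1/2}.$$

Condition 3 and Cauchy's estimate give $\bar\sigma(\Omega-I)\le Cr$. Also $0\le\lambda_l^0F_l\le G_0$. We can therefore fix $r$, independently of $n$ and of the cell, so that $\bar\sigma(\Omega-I)\le1/5$ and $\bar\sigma(D)\le1/5$. Then
$$P(z)=W_0^{-1/2}U(I+D)^{-1}U'\Omega W_0^{1/2}$$
is holomorphic. Since $\Omega$ and $W_0$ are block diagonal, $\|P(z)\|_*\le C$. The $i$th diagonal block of $W_0^{1/2}P(z)W_0^{-1/2}$ is $U_i(I+D)^{-1}U_i'\Omega_{ii}$, whose spectral norm is at most $\frac12\cdot\frac54\cdot\frac65=\frac34$. Hence $(I-P_{\rm d}(z))^{-1}$ is holomorphic and bounded. So $\widetilde P(z)$ is holomorphic, with $\|\widetilde P(z)\|_*\le C$ and zero diagonal blocks.

By Cauchy's formula, the Taylor coefficients in $B(z)=\sum_\alpha B_\alpha z^\alpha$ satisfy $\|B_\alpha\|_*\le C$. For the real $z$ that represent the cell, we may replace each $B_\alpha$ by its real part, and $\sum_\alpha|z^\alpha|\le2^{L+q}$. Keep the terms in which every component of $\alpha$ is less than $\lceil2\log_2N\rceil$. There are $O\{(\log N)^{L+q}\}$ such terms, and the remainder has norm at most $CN^{-2}$. Collect these matrices over all cells, giving coefficient zero to those from cells other than that of $\gamma$. This proves (b). ∎

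**Lemma 2.** *Suppose Conditions 1 and 2 hold, and fix $K$. There are constants $\omega,c>0$ such that, for all nonrandom $b$ and $B$ with $\|B\|_*\le K$,*
$$E\exp(-\omega\|b+B\varepsilon\|^2)\le3\exp(-c\|B\Sigma^{1/2}\|_F^2).$$

**Proof.** After multiplying $(b,B)$ by a small constant, we may assume
$$\bar\sigma(B\Sigma^{1/2})\le1,\qquad\tau_i\equiv\|B_{\cdot i}\Sigma_i^{1/2}\|_F^2\le\frac1{24\kappa}.$$
Put $\tau=\sum_i\tau_i=\|B\Sigma^{1/2}\|_F^2$. Let $\varphi_i$ be the characteristic function of $\varepsilon_i$, and let $g\sim N(0,I_N)$ be independent of $\varepsilon$. Then
$$E\exp(-\|b+B\varepsilon\|^2/2)=E\exp\{\mathrm ig'(b+B\varepsilon)\}\le E\prod_i|\varphi_i(B_{\cdot i}'g)|.$$

Write $s^2=t'\Sigma_it$. Symmetrization, the inequality $\cos x\le1-x^2/2+x^4/24$ and Condition 1 give
$$|\varphi_i(t)|^2\le1-s^2+\kappa s^4/3.$$
Let $\psi(s)=\min\{s,(\kappa^{-1/2}-s)_+\}$. It follows that $|\varphi_i(t)|\le\exp\{-\psi(s)^2/4\}$ for every $t$. The expectation above is thus at most $E\exp\{-f(g)^2/4\}$, where
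$$f(g)=\Big\{\sum_i\psi(s_i)^2\Big\}^{1/2},\qquad s_i=\|\Sigma_i^{1/2}B_{\cdot i}'g\|.$$

The function $f$ is 1-Lipschitz. Since $\psi(s)^2\ge s^2-4\kappa s^4$, $Es_i^2=\tau_i$ and $Es_i^4\le3\tau_i^2$, we have $Ef^2\ge\tau/2$. For a 1-Lipschitz function of a standard Gaussian vector, $\mathrm{Var}f\le1$ and $\Pr(f\le Ef-t)\le e^{-t^2/2}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6). Hence $(Ef)^2\ge\tau/2-1$. Splitting on the event $\{f\le Ef/2\}$ gives
$$Ee^{-f^2/4}\le e^{-(Ef)^2/16}+e^{-(Ef)^2/8}\le3e^{-\tau/32}.\qquad∎$$

**Lemma 3.** *Suppose Conditions 1 and 2 hold, and fix $K$. Let $b_1,\dots,b_d$ be nonrandom vectors and $B_1,\dots,B_d$ nonrandom matrices with $\|B_j\|_*\le K$. For $v\in\mathbb R^d$, put*
$$x(v)=\sum_jv_j(b_j+B_j\varepsilon),\qquad\rho(v)=E\|x(v)\|^2.$$

*(a) For a constant $c>0$, $\|x(v)\|^2\ge c\rho(v)-O_p(d)$ uniformly over $\|v\|_1\le K$.*

*(b) If all $B_j$ have zero diagonal blocks, then $\{\varepsilon'x(v)\}^2\le O_p(d)\rho(v)$ uniformly over $v\in\mathbb R^d$.*

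**Proof.** We first record two moment bounds. For a matrix $Q$, the variables $\varepsilon_i'Q_{ij}\varepsilon_j+\varepsilon_j'Q_{ji}\varepsilon_i$, $i<j$, are centered, mutually uncorrelated, and uncorrelated with the diagonal terms. Therefore
$$E(\varepsilon'Q\varepsilon)^2\le2\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F^2\qquad\text{if }Q_{\rm d}=0.\tag{A.1}$$
If $Q$ is positive semi-definite, diagonalizing $Q_{ii}$ and using Minkowski's inequality gives $E(\varepsilon_i'Q_{ii}\varepsilon_i)^2\le\kappa\{\mathrm{tr}(Q_{ii}\Sigma_i)\}^2$. In that case
$$\mathrm{Var}(\varepsilon'Q\varepsilon)\le2\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F^2+\kappa\sum_i\{\mathrm{tr}(Q_{ii}\Sigma_i)\}^2.\tag{A.2}$$
Write $b(v)=\sum_jv_jb_j$ and $B(v)=\sum_jv_jB_j$, so that $\rho(v)=\|b(v)\|^2+\|B(v)\Sigma^{1/2}\|_F^2$.

(a) We bound the two parts of $\rho(v)$ separately. Fix $\delta\in(0,1)$ and $A\ge1$, and set
$$\eta=(\delta/A)^{1/2},\qquad\mathcal K=\{v:\|v\|_1\le K,\ \rho(v)\le Ad\}.$$
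The set $\mathcal K$ is a symmetric convex body in $\mathbb R^d$. Take $\omega$ and $c$ from Lemma 2 with bound $2K^2$. The random quadratic form
$$\Psi(u)=c\|B(u)\Sigma^{1/2}\|_F^2-\omega\|x(u)\|^2$$
satisfies $Ee^{\Psi(u)}\le3$ for $u\in2\mathcal K$. Let "av" denote the average with respect to Lebesgue measure. By Markov's inequality, with probability at least $1-2\delta$,
$$\mathrm{av}_{2\mathcal K}\,e^{\Psi}\le3/\delta,\qquad\mathrm{av}_{\mathcal K}\|x\|^2\le Ad/\delta .$$

For $v\in\mathcal K$, the set $v+\eta\mathcal K$ lies in $2\mathcal K$ and has relative volume $(\eta/2)^d$. On the above event, Jensen's inequality gives
$$\mathrm{av}_{v+\eta\mathcal K}\Psi\le d\log(2/\eta)+\log(3/\delta).$$
By symmetry of $\mathcal K$, the left side equals $\Psi(v)+\eta^2\mathrm{av}_{\mathcal K}\Psi$, which is at least $\Psi(v)-\omega d$. Hence, for all $v\in\mathcal K$,
$$\omega\|x(v)\|^2\ge c\|B(v)\Sigma^{1/2}\|_F^2-C_\delta(1+\log A)d.\tag{A.3}$$

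Next, let $\Pi$ be the orthogonal projection onto the span of $b_1,\dots,b_d$. For $\|v\|_1\le K$,
$$\|x(v)\|^2\ge\|b(v)+\Pi B(v)\varepsilon\|^2\ge\tfrac12\|b(v)\|^2-K^2\max_j\|\Pi B_j\varepsilon\|^2.\tag{A.4}$$
The matrix $Q=B_j'\Pi B_j$ has rank at most $d$, with $\bar\sigma(Q)\le K^2$ and $\mathrm{tr}\,Q_{ii}\le K^2$. By (A.2), both the mean and the variance of $\|\Pi B_j\varepsilon\|^2$ are at most $Cd$. Consequently
$$E\max_j\|\Pi B_j\varepsilon\|^2\le Cd+(d\cdot Cd)^{1/2}\le Cd.$$

Combining this with (A.3) and (A.4), with probability at least $1-3\delta$,
$$\|x(v)\|^2\ge2c_1\rho(v)-C_\delta(1+\log A)d\qquad\text{for all }v\in\mathcal K,$$
where $c_1>0$ does not depend on $\delta$ or $A$. Choose $A$ so that $C_\delta(1+\log A)\le c_1A$. Then $\|x(v)\|^2\ge c_1\rho(v)$ whenever $\|v\|_1\le K$ and $\rho(v)=Ad$. Scaling $v$ down extends this to $\rho(v)\ge Ad$. Thus $\|x(v)\|^2\ge c_1\rho(v)-c_1Ad$ for all $\|v\|_1\le K$, which proves (a).

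(b) By (A.1) and Condition 2, $E\{\varepsilon'x(v)\}^2\le C\rho(v)$. The linear map $x$ vanishes almost surely on the null space of $\rho$. Take a $\rho$-orthonormal basis $v^{(1)},\dots,v^{(d')}$ of a complement of that space. The Cauchy–Schwarz inequality gives
$$\{\varepsilon'x(v)\}^2\le\rho(v)\sum_{j\le d'}\{\varepsilon'x(v^{(j)})\}^2,$$
and the sum has expectation at most $Cd$. ∎

**Proof of Theorem 2.1.** For finitely supported signed weights $v$ on $\mathcal G$ with $\sum_\gamma|v_\gamma|\le2$, define
$$x(v)=\sum_\gamma v_\gamma\{\widehat\mu(\gamma)-\mu\},\qquad\widetilde x(v)=\sum_\gamma v_\gamma\{\widetilde\mu(\gamma)-\mu\}.$$
Replace $P(\gamma)$ and $\widetilde P(\gamma)$ by their expansions in Lemma 1(b), and call the results $x^\circ(v)$ and $\widetilde x^\circ(v)$. Each has the form in Lemma 3, with the pairs $(B_j\mu,B_j)$, one further pair $(-\mu,0)$, and a coefficient vector of bounded $\ell_1$ norm. The approximation errors have norm at most $CN^{-2}\|Y\|$, and $E\|Y\|^2+E\|\varepsilon\|^2=O(N)$.

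Lemma 3(a), applied to $x^\circ$, therefore gives
$$L_n(w)\ge cR_n(w)-O_p(d_n)\qquad\text{uniformly over }w\in\mathcal H.\tag{A.5}$$
Lemma 3(b) and then Lemma 3(a), applied to $\widetilde x^\circ$, give
$$2|\varepsilon'\widetilde x^\circ(v)|\le\tfrac c2E\|\widetilde x^\circ(v)\|^2+O_p(d_n)\le\tfrac12\|\widetilde x^\circ(v)\|^2+O_p(d_n).$$
Restoring the approximation error,
$$2|\varepsilon'\widetilde x(v)|\le\|\widetilde x(v)\|^2+O_p(d_n)\qquad\text{uniformly over }v.\tag{A.6}$$
These bounds hold simultaneously over all weights on the nonrandom set $\mathcal G$. They can thus be evaluated at weights that depend on $Y$.

The vector $\widetilde\mu(\widehat w)$ is the projection of $Y$ onto the convex set $\{\widetilde\mu(w):w\in\widehat{\mathcal H}\}$. For $w\in\widehat{\mathcal H}$, it follows that
$$\mathrm{LsoCV}(w)\ge\mathrm{LsoCV}(\widehat w)+\|\widetilde x(\widehat w-w)\|^2.$$
Put $\widetilde L_n(w)=\|\widetilde x(w)\|^2$, so that $\mathrm{LsoCV}(w)=\|\varepsilon\|^2-2\varepsilon'\widetilde x(w)+\widetilde L_n(w)$. By (A.6),
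$$\widetilde L_n(\widehat w)-\widetilde L_n(w)\le2\varepsilon'\widetilde x(\widehat w-w)-\|\widetilde x(\widehat w-w)\|^2\le O_p(d_n).\tag{A.7}$$

Lemma 1(a), the definition of $\Delta_n$ and (A.5) give, uniformly over $\mathcal H$,
$$\|\widetilde\mu(w)-\widehat\mu(w)\|^2\le Ch(w)^2\|Y\|^2\le O_p(\Delta_n)\{L_n(w)+d_n\}.$$
Since $\Delta_n\to0$, this implies
$$|\widetilde L_n(w)-L_n(w)|\le O_p(\Delta_n^{1/2})\{L_n(w)+d_n\}.$$
Substituting into (A.7) and taking the infimum over $w\in\widehat{\mathcal H}$ proves (4).

Under Condition 6, (A.5) shows that $\inf_{\mathcal H}L_n\ge c\xi_n/2$ with probability tending to one. Dividing (4) by $\inf_{\widehat{\mathcal H}}L_n$ proves (5). None of the stochastic bounds involves $\widehat{\mathcal G}$. ∎

For the lower bound, let $L\ge1$, and fix $c_0>0$ with $(4\pi^2L+1)c_0<\min\{a,1/20\}$. Put
$$J=\lfloor c_0\log N\rfloor,\qquad\mathcal J=\{0,\dots,J^2-1\}^L\times\{0,\dots,J-1\}^q,$$
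so that $|\mathcal J|=J^{2L+q}$. For $j\in\mathcal J$, let $y_j=(j_1,\dots,j_L)'/J$ and $u_j=(j_{L+1},\dots,j_{L+q})'/J$. Define
$$\phi_j(x,\theta)=\Big\{1+\sum_{l=1}^L\exp(y_{jl}+\theta'u_j-x_l)\Big\}^{-1}.$$

**Lemma 4.** *For all large $N$ and all $\alpha\in\mathbb R^{\mathcal J}$,*
$$\max_{\|x\|_\infty\le a\log N,\ \theta\in[0,1]^q}\Big|\sum_j\alpha_j\phi_j(x,\theta)\Big|\ge N^{-1/20}\|\alpha\|.$$

**Proof.** Assume $\|\alpha\|=1$. Let $f=\sum_j\alpha_j\phi_j$, and let $f^*$ be the maximum on the left side.

We use the multivariate logistic law (Malik and Abraham, 1973). Let $g_0,\dots,g_L$ be independent standard Gumbel variables, and put $\Xi=(g_1-g_0,\dots,g_L-g_0)'$. Conditioning on $g_0$ shows that $\Xi$ has distribution function $(1+\sum_le^{-x_l})^{-1}$. Hence
$$\phi_j(x,\theta)=\Pr(\Xi+z_j\le x),\qquad z_j=y_j+(\theta'u_j)\mathbf 1\in[0,J+q]^L.$$
We have $Ee^{\mathrm itg_0}=\Gamma(1-\mathrm it)$ and $|\Gamma(1-\mathrm it)|^2=\pi t/\sinh(\pi t)\ge e^{-\pi|t|}$. Therefore $|Ee^{\mathrm it'\Xi}|\ge e^{-\pi\|t\|_1}$ for $t\in\mathbb R^L$.

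Take one backward difference of $f$, with step $\delta=1/(4J)$, in each coordinate of $x$. The result is
$$f_\delta(x,\theta)=\sum_j\alpha_j\Pr(x-\delta\mathbf 1<\Xi+z_j\le x),$$
and its Fourier transform is
$$\int e^{\mathrm it'x}f_\delta(x,\theta)\,dx=\Big(\sum_j\alpha_je^{\mathrm it'z_j}\Big)\,Ee^{\mathrm it'\Xi}\prod_{l=1}^L\int_0^\delta e^{\mathrm it_ls}\,ds.\tag{A.8}$$

Restrict $t$ to $[2\pi J,4\pi J]^L$. Then $t_l\delta\le\pi$, so each of the last $L$ integrals has modulus at least $\delta/2$. Also
$$t'z_j=\sum_{l=1}^L\frac{t_l}J\,j_l+\sum_{r=1}^q\frac{\|t\|_1\theta_r}J\,j_{L+r}.$$
Since $\|t\|_1/J\ge2\pi$, the $L+q$ angles multiplying the components of $j$ take every value on the torus as $(t,\theta)$ varies. By Parseval's identity, the first factor in (A.8) has modulus at least one for some $(t,\theta)$. For this $\theta$,
$$\int|f_\delta(x,\theta)|\,dx\ge(\delta/2)^Le^{-4\pi^2LJ}.\tag{A.9}$$

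Let $A=a\log N-1$. Each coordinate of $\Xi$ is standard logistic, so
$$\int_{\|x\|_\infty>A}|f_\delta|\,dx\le\|\alpha\|_1\,\delta^L\Pr(\|\Xi\|_\infty>A-J-q-1)\le2LJ^{L+q/2}\delta^Le^{-(A-J-q-1)}.$$
By the choice of $c_0$, this is less than half the right side of (A.9) for large $N$. On $\|x\|_\infty\le A$ we have $|f_\delta|\le2^Lf^*$. Therefore
$$f^*\ge\tfrac12(4A)^{-L}(\delta/2)^Le^{-4\pi^2LJ}\ge N^{-1/20}$$
for large $N$. ∎

**Proof of Theorem 3.1.** Write $k=k_n$, $M_0=\lfloor M/2\rfloor$ and $D=M_0|\mathcal J|$. Then $cd_n\le D\le k$, $M_0\le k$, and $D\to\infty$.

*Step 1: the models.* Divide the subjects into $p=1+D+k\le3k$ groups whose sizes differ by at most one. Normalize the indicator vectors of the groups to unit length, and label them
$$e_0,\qquad e_{sj}\ (s\le M_0,\ j\in\mathcal J),\qquad e_1^*,\dots,e_k^*.$$
Let $\mathcal E$ be their span and $\Pi$ the orthogonal projection onto it. For a vector $Y$, denote its coordinates along these three families by $Y_0$, $Y_\circ=(Y_{sj})\in\mathbb R^D$ and $Y_*\in\mathbb R^k$.

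Put $\eta=N^{-1/3}$. For each $s\le M_0$, define two models, one for each sign, as follows.

- The unpenalized regressors are $e_1^*,\dots,e_k^*$ and $e_0\pm\eta\sum_je_{sj}$.
- There are $L$ additive components, each with basis $\{e_{sj}:j\in\mathcal J\}$. Component $l$ has penalty $\lambda_l\sum_je^{-y_{jl}}\beta_{lj}^2$, and $F_0=0$.
- The matrix $W(\theta)$ is diagonal, with entries $e^{\theta'u_j}$ on group $(s,j)$ and one elsewhere.

If $M$ is odd, repeat one model. Each $G(\gamma)$ is nonsingular, because the unpenalized regressors are linearly independent and the penalty is positive definite in the other coefficients. Let
$$\mathcal U_n=\{\mu\in\mathcal E:\ \mu_0=\sqrt N,\ \|(\mu_\circ,\mu_*)\|\le2k^{3/2}\}.$$

Conditions 1–3 hold. Since $W^{1/2}$ maps $\mathcal E$ into itself, $H(\gamma)\le\Pi$. Hence $\mathrm{tr}\,P_{ii}(\gamma)\le\mathrm{tr}\,\Pi_{ii}\le6k/n$, which gives Condition 4. Every candidate has $\widehat\mu_*=Y_*$, so $\xi_n\ge k$. It follows that $\Delta_n=O(k/n)$.

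*Step 2: the fitted values.* Let $x_l=\log\lambda_l$, and let $\beta_0$ be the coefficient of $e_0\pm\eta\sum_je_{sj}$. Given $\sum_l\beta_{lj}=\beta$, the smallest total penalty on group $(s,j)$ is $\beta^2/\sum_le^{y_{jl}-x_l}$. Minimizing over $\beta$ leaves the residual $\phi_j(Y_{sj}\mp\eta\beta_0)$ in that coordinate. The profiled criterion is, up to a constant,
$$(Y_0-\beta_0)^2+\sum_j\omega_j(Y_{sj}\mp\eta\beta_0)^2,\qquad\omega_j=e^{\theta'u_j}\phi_j\le e^q.$$
Therefore
$$\widehat\mu_0=\widehat\beta_0=\frac{Y_0\pm\eta\sum_j\omega_jY_{sj}}{1+\eta^2\sum_j\omega_j},\qquad\widehat\mu_{sj}=\pm\eta\widehat\beta_0\phi_j+(1-\phi_j)Y_{sj},\tag{A.10}$$
and $\widehat\mu_{s'j}=0$ for $s'\ne s$.

Suppose $\mu\in\mathcal U_n$ and $\|\Pi\varepsilon\|\le k$. The latter event has probability tending to one. Then $|Y_0-\sqrt N|\le k$ and $\|Y_\circ\|\le3k^{3/2}$. Since $k\le N^{1/20}$, uniformly over candidates,
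$$|\widehat\beta_0-Y_0|\le e^q\big(\eta^2k|Y_0|+\eta k^{1/2}\|Y_\circ\|\big)=o(1).\tag{A.11}$$
By (A.10), for large $n$, $\widehat\mu_\circ(\gamma)$ is within distance $4k^{3/2}$ of the vector that equals $\pm N^{1/6}(\phi_j(x,\theta))_j$ in block $s$ and zero elsewhere.

*Step 3: the best weight.* Let $\alpha\in\mathbb R^D$ be a unit vector. Some block of $\alpha$ has norm at least $k^{-1/2}$. Choose that block for $s$, choose $(x,\theta)$ by Lemma 4, and choose the favorable sign. For large $n$,
$$\max_{\gamma\in\mathcal G}\alpha'\widehat\mu_\circ(\gamma)\ge N^{1/6-1/20}k^{-1/2}-4k^{3/2}\ge N^{11/120}-4N^{9/120}>2k^{3/2}\ge\alpha'\mu_\circ .$$
By the separation theorem, the compact convex hull of $\{\widehat\mu_\circ(\gamma):\gamma\in\mathcal G\}$ contains $\mu_\circ$. So some $w\in\mathcal H$ has $\widehat\mu_\circ(w)=\mu_\circ$. Both $\mu$ and $\widehat\mu(w)$ lie in $\mathcal E$, and (A.11) gives
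$$\inf_{w\in\mathcal H}L_n(w)\le\|\varepsilon_*\|^2+(|\varepsilon_0|+1)^2.\tag{A.12}$$

The same argument with $\varepsilon=0$ gives a nonrandom $w$ with $\|P(w)\mu-\mu\|\le1$. The matrix $P(w)$ has rank at most $p$ and $\bar\sigma\{P(w)\}^2\le e^q$. Hence $\xi_n\le1+3e^qk$, which completes (i).

*Step 4: an arbitrary estimator.* Draw $\mu\in\mathcal E$, independently of $\varepsilon$, with $\mu_0=\sqrt N$ and
$$\nu\equiv(\mu_\circ,\mu_*)\sim N(0,k^2I_{D+k}).$$
Then $\mu\in\mathcal U_n$ with probability tending to one. Put
$$Z=(Y_\circ,Y_*),\qquad\bar\varepsilon=(\varepsilon_\circ,\varepsilon_*),\qquad\zeta=\nu-\frac{k^2}{1+k^2}Z.$$
The vector $\zeta$ is independent of $Y$ and has law $N\{0,k^2(1+k^2)^{-1}I\}$. Moreover, $\zeta+\bar\varepsilon=Z/(1+k^2)$ has norm $O_p(k^{-1/2})$, while $\|\bar\varepsilon\|=O_p(k^{1/2})$. Thus $\|\zeta\|^2=\|\bar\varepsilon\|^2+O_p(1)$.

For any estimator $\check\mu$, the vector $t=(\check\mu_\circ,\check\mu_*)-k^2Z/(1+k^2)$ is a function of $Y$, and
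$$\|\check\mu-\mu\|^2\ge\|t-\zeta\|^2\ge\|\zeta\|^2-(t'\zeta)^2/\|t\|^2,$$
with the last term read as zero if $t=0$. Given $Y$, that term is stochastically bounded by a $\chi_1^2$ variable. Together with (A.12), this gives
$$\|\check\mu-\mu\|^2-\inf_{w\in\mathcal H}L_n(w)\ge\|\varepsilon_\circ\|^2-O_p(1),$$
uniformly over estimators. With probability tending to one, the right side is at least $D/2$ and $\inf_{\mathcal H}L_n\le2k$. On this event, and for $\mu\in\mathcal U_n$,
$$\|\check\mu-\mu\|^2\ge\Big(1+\frac D{4k}\Big)\inf_{\mathcal H}L_n\ge\Big(1+\frac{c\,d_n}{\xi_n}\Big)\inf_{\mathcal H}L_n .$$
The supremum over $\mathcal U_n$ of the probability in (7) is at least the joint probability of this event under the prior. This proves (ii). ∎
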